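# The exponent of exact inference for random fields on complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how far the $\mathcal O(n^K)$ algorithm of Flach can be improved. The algorithm computes the partition function of a $K$-valued random field on a complete graph with homogeneous pairwise and arbitrary unary factors. We associate a noncommutative rank $\rho\le K-1$ with the pairwise factor and compute the partition function and all unary marginals with $\tilde{\mathcal O}(n^\rho)$ operations. For every positive pairwise factor, the smallest possible tables for dynamic programming over the vertices have $\Theta(n^\rho)$ entries. For the Potts model with $K\ge3$ labels, the optimal exponent is $K$ if subtraction is forbidden. It is $K-1$ if subtraction is allowed, unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by enumeration. We also treat complete bipartite graphs.

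## 1 Introduction

Few random fields of large tree-width admit exact inference for arbitrary unary factors. Flach [1] showed that fields on complete graphs do so if all edges share one pairwise factor. His recursion over label counts takes $\mathcal O(n^K)$ operations for $n$ vertices and $K$ labels, and $\mathcal O(n_1^Kn_2^K)$ operations on complete bipartite graphs. We ask whether this exponent is necessary, and which property of the pairwise factor it measures.

The related results known to us are upper bounds. A similar recursion appears in lifted inference with soft evidence [2]. For binary labels, fast polynomial multiplication gives nearly linear time [3], and the same idea gives $\tilde{\mathcal O}(n^{K-1})$ in general. (The tilde hides powers of $\log n$.) When all vertices have the *same* unary factor, the exponent can be lowered to a width parameter of the pairwise factor [4]. The quantities in Flach's recursion are, up to factorials, permanents of rank at most $K$, for which Barvinok [5] gave an $n^{K+\mathcal O(1)}$ algorithm.

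We attach a space of rational matrices to the pairwise factor. It has an ordinary rank $r$ and a noncommutative rank $\rho$, with $r\le\rho\le\min(2r,K-1)$. We show the following.

1. Inference takes $\tilde{\mathcal O}(n^\rho)$ operations, on complete and on complete bipartite graphs.
2. For every fixed positive pairwise factor, dynamic programming over the vertices needs tables with $\Omega(n^\rho)$ entries.
3. Under a standard hypothesis on satisfiability, no algorithm valid over finite fields has exponent below $r$. This matches the upper bound for the general model and for every model with one coupling parameter. It also shows that Barvinok's exponent is optimal up to an additive constant.
4. For $K\ge3$, Flach's algorithm is optimal up to a constant factor among all algorithms without subtraction.

Statements 2 and 4 are unconditional. All statements concern exact computation.

The common idea is to view the interaction of two groups of vertices as a pairing of their count vectors. Subspaces on which the pairing is trivial yield the algorithm. A zero estimate from transcendence theory shows that nothing else can shrink the tables. Over a finite field the pairing turns the partition function into a sum over a grid, in which we can encode a formula.

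## 2 The model class; a faster recursion

Let $V$ be a set of $n$ vertices, let the labels be $0,1,\dots,d$ with $d=K-1$, and let $g$ be symmetric with nonzero entries. The task is to compute

$$Z=\sum_{x}\ \prod_{\{i,j\}\subset V}g(x_i,x_j)\prod_{i\in V}q_i(x_i).$$

Replacing $g(k,l)$ by $g(k,l)g(0,0)/(g(k,0)g(0,l))$ and $q_i(k)$ by $q_i(k)g(k,0)^{n-1}$ changes $Z$ by a known power of $g(0,0)$. We therefore assume $g(0,\cdot)=1$.

A *family* of pairwise factors is given by symmetric integer $d\times d$ matrices $B_1,\dots,B_s$. Its members are

$$g(k,l)=\prod_{j=1}^s\alpha_j^{B_j(k,l)},\qquad 1\le k,l\le d.\tag{1}$$

The family is fixed, and implied constants may depend on it. The inputs are the $q_i(k)$ and the parameters $\alpha_j$ together with their inverses. The *general* family has one parameter for each pair $k\le l$. The Potts model, with factor $\alpha$ for unequal labels, has a single matrix, with $-2$ on the diagonal and $-1$ elsewhere. This matrix is negative definite.

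Let $r$ be the largest rank of $B(t)=\sum_jt_jB_j$ for $t\in\mathbb Z^s$. Define

$$\rho=\min\{\operatorname{codim}U+\operatorname{codim}U' \mid u^{\mathsf T}B_ju'=0\ \text{ for all }u\in U,\ u'\in U',\ j\},\tag{2}$$

where $U,U'$ range over subspaces of $\mathbb Q^d$. Fortin and Reutenauer [6] proved, for arbitrary matrices $B_j$, that (2) is the rank of $B(t)$ over the free skew field generated by the $t_j$, and that $r\le\rho\le2r$. Thus $\rho$ is the *noncommutative rank*. Clearly $\rho=r$ if $r=d$ or $s=1$. We assume $r\ge1$, since otherwise the variables $x_i$ are independent.

An individual positive real $g$ also has a rank. Its entries generate a free abelian group. Taking a basis $\alpha_1,\dots,\alpha_s$ of this group, we obtain (1) with multiplicatively independent parameters, and we write $\rho(g)$ for (2). The choice of basis is immaterial, because the rational span of the $B_j$ consists of the entrywise images of $\log g$ under all $\mathbb Q$-linear maps $\mathbb R\to\mathbb Q$.

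For $m,m'\in\mathbb Z^d$ put

$$W(m)=\prod_{k<l}g(k,l)^{m_km_l}\prod_kg(k,k)^{m_k(m_k-1)/2},\qquad \langle m,m'\rangle=\prod_j\alpha_j^{m^{\mathsf T}B_jm'}.$$

These satisfy

$$W(m+m')=W(m)\,W(m')\,\langle m,m'\rangle.\tag{3}$$

The count vector of a labelling is $m=\sum_ie_{x_i}$, where $e_0=0$ and $e_1,\dots,e_d$ are the unit vectors. Its pairwise factors multiply to $W(m)$. Hence

$$Z=\sum_mW(m)H(m),\quad\text{where}\quad P(y)=\prod_{i\in V}\Bigl(q_i(0)+\sum_{k=1}^dq_i(k)y_k\Bigr)=\sum_mH(m)y^m.\tag{4}$$

The algorithm of [1] expands $P$ one factor at a time.

To do better, take $U,U'$ attaining (2). Since the $B_j$ are symmetric, they all vanish on $(U\cap U')\times(U+U')$. Choose a decomposition $\mathbb Z^d=\Lambda_1\oplus\Lambda_2\oplus\Lambda_3$ with

$$\Lambda_3=\mathbb Z^d\cap U\cap U',\qquad \Lambda_2\oplus\Lambda_3=\mathbb Z^d\cap(U+U').$$

If $\sigma$ and $\tau$ are the ranks of $\Lambda_1$ and $\Lambda_2$, then

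$$\rho=\operatorname{codim}(U+U')+\operatorname{codim}(U\cap U')=2\sigma+\tau.$$

Write $m=a+b+c$ and $e_k=a_k+b_k+c_k$ accordingly. The pairing is trivial between $\Lambda_3$ and $\Lambda_2\oplus\Lambda_3$. By (3), therefore,

$$W(m)=W(a+b)\,\psi_a(c),\qquad \psi_a(c)=W(c)\langle a,c\rangle,$$

and $\psi_a(c+c')=\psi_a(c)\psi_a(c')$ for $c,c'\in\Lambda_3$. Once the final value of $a$ is fixed, the dependence on $c$ can thus be moved into the unary factors:

$$Z=\sum_{a,b}W(a+b)\,[z^{a+b}]F_a,\qquad F_a(z)=\prod_{i\in V}\sum_{k=0}^dq_i(k)\,\psi_a(c_k)\,z^{a_k+b_k}.\tag{5}$$

Here $F_a$ is a Laurent polynomial in $\sigma+\tau\ge1$ variables, and $[z^u]$ extracts a coefficient.

There are $\mathcal O(n^\sigma)$ values of $a$, and each weight in (5) costs $\mathcal O(\log n)$ multiplications. A product of $h$ factors of $F_a$ has its exponents in a box of $\mathcal O(h^{\sigma+\tau})$ points. Expanding all $F_a$ one factor at a time costs $\mathcal O(n^{\rho+1})$ additions and multiplications.

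Alternatively, multiply the factors along a balanced binary tree, as in [3], using Kronecker substitution and fast multiplication over arbitrary rings [7]. Each level of the tree costs $\tilde{\mathcal O}(n^{\sigma+\tau})$ operations for each $a$. Finally, $p(x_i=k)=q_i(k)Z^{-1}\,\partial Z/\partial q_i(k)$, and all these derivatives together cost only a constant factor more than $Z$ [8]. We have proved the following.

**Theorem 1.** *For a family of noncommutative rank $\rho\ge1$, the partition sum can be computed with $\tilde{\mathcal O}(n^\rho)$ additions, subtractions and multiplications. So can all unary marginals, up to the final division by $Z$. Without subtraction, $\mathcal O(n^{\rho+1})$ operations suffice.*

*Remark 1.* The Potts model has $\rho=K-1$. The factor $\alpha^{(k-l)^2}$ has $B_1(k,l)=-2kl$, so $\rho=1$ for every $K$. If $g(k,l)=1$ whenever $k,l\ne1$, then $\rho\le2$, however many parameters there are. The two ranks differ for the family with seven labels given by

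$$B(t)=\begin{pmatrix}0&R\\R^{\mathsf T}&0\end{pmatrix},\qquad R=\begin{pmatrix}0&t_3&-t_2\\-t_3&0&t_1\\t_2&-t_1&0\end{pmatrix}.\tag{6}$$

Indeed, $R$ has rank 2. It has noncommutative rank 3, because $u^{\mathsf T}Ru'$ vanishes identically only for linearly dependent $u,u'$. Hence $r=4$ and $\rho=6$.

## 3 The size of the tables

We now fix a positive real $g$, written in the form (1) with multiplicatively independent $\alpha_j$. A dynamic programme summarises a set $S\subset V$ of processed vertices by a table, which enters the rest of the computation linearly. Accordingly, let $\operatorname{tab}(S)$ be the least number of terms in an identity

$$Z=\sum_\nu f_\nu\bigl((q_i)_{i\in S}\bigr)\,f'_\nu\bigl((q_i)_{i\notin S}\bigr)$$

valid for all positive unary factors. The functions $f_\nu,f'_\nu$ are arbitrary and may be complex valued. Every vertex ordering, and every binary tree with leaf set $V$, passes through a *balanced* set, meaning one with $n/3\le|S|\le2n/3$.

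Splitting each product $F_a$ in (5) into the factors inside and outside $S$ gives $\operatorname{tab}(S)=\mathcal O(n^\rho)$ for all $S$.

For the converse we pass to a matrix rank, as in [9]. The partition sum is a bilinear form in $\bigotimes_{i\in S}q_i$ and $\bigotimes_{i\notin S}q_i$, and positive product vectors span the two tensor spaces. So $\operatorname{tab}(S)$ is at least the rank of this form. By (3), this is the rank of the matrix

$$\bigl(\langle m,m'\rangle\bigr),\tag{7}$$

where $m$ and $m'$ range over the count vectors possible on $S$ and on $V\setminus S$.

We use Philippon's zero estimate [10, Théorème 2.1], in the special case of a torus without multiplicities.

> For each $\rho$ there is an integer $c_0\ge1$ with the following property. Let $\Gamma\subset(\mathbb C^*)^\rho$ be finite and contain the identity. Suppose that a nonzero polynomial of degree at most $D\ge1$ in each variable vanishes at all products of $\rho$ elements of $\Gamma$. Then there is a connected algebraic subgroup $G$ of some codimension $h\ge1$ such that $\Gamma$ meets at most $c_0D^h$ cosets of $G$.

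The way in which we apply it goes back to Masser [11]; see [12] for an exposition.

Since $\rho$ is a rank over a skew field, there are index sets $I,J$ of size $\rho$ such that the $I\times J$ submatrix of $B(t)$ has noncommutative rank $\rho$. Let $S$ be balanced, let $n$ be large, and put $D=\lfloor n/(3c_0\rho^2)\rfloor$. The matrix (7) contains the rows $m\in\{0,\dots,\rho c_0D\}^I$ and the columns $m'\in\{0,\dots,D\}^J$. We claim that these columns are linearly independent.

Put $\chi(m)=(\langle m,e_l\rangle)_{l\in J}$. This is a homomorphism from $\mathbb Z^I$ to $(\mathbb C^*)^J$, and $\langle m,m'\rangle=\chi(m)^{m'}$. A dependence among the columns is therefore a nonzero polynomial of degree at most $D$ in each variable that vanishes at all products of $\rho$ elements of

$$\Gamma=\chi\bigl(\{0,\dots,c_0D\}^I\bigr).$$

Let $G$ and $h$ be given by the zero estimate. We can write $G=\{y\mid y^v=1\text{ for all }v\in\Lambda\}$ for a lattice $\Lambda\subset\mathbb Z^J$ of rank $h$. By multiplicative independence, $\chi(m)\in G$ holds exactly when $m$ lies in

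$$U=\{u\in\mathbb Q^I\mid u^{\mathsf T}B_jv=0\text{ for all }v\in\Lambda\text{ and all }j\}.$$

Applying (2) to the $I\times J$ submatrix gives $\operatorname{codim}U+(\rho-h)\ge\rho$. Hence some $h$ unit vectors are independent modulo $U$. Their combinations with coefficients in $\{0,\dots,c_0D\}$ show that $\Gamma$ meets at least $(c_0D+1)^h>c_0D^h$ cosets of $G$. This contradiction proves the claim, so (7) has rank at least $(D+1)^\rho$.

**Theorem 2.** *For every positive symmetric pairwise factor $g$ and every balanced set $S$, we have $\operatorname{tab}(S)=\Theta(n^{\rho(g)})$.*

*Remark 2.* The exponent depends on the arithmetic of $g$. For the family (6) with parameters $2,3,5$, the real matrix $\log g$ has rank 4, but the tables need order $n^6$ entries.

## 4 Arbitrary algorithms; a reduction from satisfiability

Theorem 2 does not restrict algorithms of a different shape. For these we use the following assumption.

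**Hypothesis.** *There is no $\varepsilon>0$ for which a randomised algorithm decides satisfiability of all CNF formulas with $N$ variables and $M$ clauses in time $2^{(1-\varepsilon)N}(N+M)^{\mathcal O(1)}$.*

The clause width is unrestricted. The subexponential algorithms for fixed width reported in 2026 do not refute this statement; see [13], where it is called weak SETH.

We say that a family *admits exponent* $\theta\ge1$ if $Z$ can be computed in time $n^\theta L^{\mathcal O(1)}$ for inputs from the field $\mathbb F_{2^L}$, for all $L$. This covers every algorithm for positive real inputs that generates, in time $\mathcal O(n^\theta)$, a sequence of additions, subtractions and multiplications depending only on $n$, and applies it to the inputs and the constant 1. Such a sequence computes $Z$ as a Laurent polynomial over $\mathbb Z$, so it is correct in every field. In particular, every $\theta>\rho$ is admitted by Theorem 1. Remark 3 deals with algorithms that work only for positive integers.

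Choose $t\in\mathbb Z^s$ such that $B=B(t)$ has rank $r$. A symmetric matrix of rank $r$ has a nonsingular principal $r\times r$ submatrix. Setting the unary factors of the remaining nonzero labels to zero, we may assume $d=r$ and $\det B\ne0$.

**The partition sum as a sum over a grid.** Let $Q=2^L$, let $\gamma$ generate $\mathbb F_Q^*$, and put $\alpha_j=\gamma^{t_j}$ and $T=(\mathbb F_Q^*)^r$. Since $Q$ is even,

$$W((Q-1)e_k)=g(k,k)^{(Q-1)(Q-2)/2}=1.$$

By (3), $W$ is therefore a function on $(\mathbb Z/(Q-1))^r$. The characters $m\mapsto y^m$, $y\in T$, form a basis of such functions. Write $W(m)=\sum_{y\in T}w(y)y^m$. For unary factors in any extension of $\mathbb F_Q$, equation (4) becomes

$$Z=\sum_{y\in T}w(y)P(y).\tag{8}$$

The matrix $W(m+m')=\sum_yw(y)y^my^{m'}$ has rank $|\operatorname{supp}w|$. By (3), it has the same rank as the matrix $(\gamma^{m^{\mathsf T}Bm'})$. The rows of the latter are characters, so its rank is the number of distinct vectors $Bm$ modulo $Q-1$. These vectors form a subgroup of index at most $|\det B|$. Thus

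$$|\operatorname{supp}w|\ge|T|/|\det B|.\tag{9}$$

**Parities as products of unary terms.** Let $\operatorname{tr}(z)=z+z^2+z^4+\dots+z^{Q/2}$. Every $\mathbb F_2$-affine function $\lambda\colon\mathbb F_Q^r\to\mathbb F_2$ has the form $\lambda(y)=\operatorname{tr}(v_0+\sum_kv_ky_k)$ with $v_k\in\mathbb F_Q$.

If $\operatorname{tr}(z)=c\in\mathbb F_Q$, then $z^Q+z=c^2+c\in\mathbb F_Q$. Taking $Q$-th powers gives $z^{Q^2}=z$. Hence the polynomial $\operatorname{tr}(z)-c$ splits over $\mathbb F_{Q^2}$. Its $Q/2$ roots are simple and can be listed by linear algebra over $\mathbb F_2$.

Consequently, for $u,u'\in\mathbb F_Q$, the function $u+u'\lambda(y)$ is an explicit product of $Q/2$ polynomials of degree at most one over $\mathbb F_{Q^2}$. Each of them can serve as the factor of one vertex in $P$.

**Encoding a formula.** Take a formula with $N$ variables and $M\ge1$ clauses. Let $\kappa$ be least with $2^\kappa-1>M$. Let $L$ be the least multiple of $\kappa$ with $L\ge N/r+1$. Then $\mathbb F_{2^\kappa}\subset\mathbb F_Q$ and $Q=\mathcal O(M2^{N/r})$.

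Identify the variables with $N$ of the $rL$ bits of $y\in\mathbb F_Q^r$, leaving a spare bit in each coordinate. The set $Y\subset T$ of satisfying points is then nonempty exactly when the formula is satisfiable.

Following Razborov [14], put $\ell=\lceil\log_2M\rceil+1$ and choose, for each clause $C$, $\ell$ independent uniformly random subsets of its literals. Their parities are affine functions of $y$. Say that $C$ *passes* at $y$ if one of these parities is 1. A violated clause never passes, and a satisfied clause passes with probability $1-2^{-\ell}$.

Let $\lambda_{C,\omega}$, $\omega\in\mathbb F_2^\ell$, be the linear combinations of the $\ell$ parities. If $C$ passes at $y$, exactly $2^{\ell-1}$ of them equal 1. Otherwise none does. If $\nu(y)$ clauses pass, it follows that

$$\Psi(y):=\sum_{\zeta\in\mathbb F_{2^\kappa}^*}\zeta^{-2^{\ell-1}M}\prod_{C,\omega}\bigl(1+(\zeta-1)\lambda_{C,\omega}(y)\bigr)=\sum_\zeta\zeta^{2^{\ell-1}(\nu(y)-M)}.$$

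Since $2^\kappa-1$ is odd and exceeds $M$, this equals 1 if all clauses pass, and 0 otherwise.

Next we isolate a solution, as in [15]. Choose $h$ uniformly from $\{2,\dots,rL+1\}$, choose independent uniformly random $\mathbb F_2$-affine functions $\mu_1,\dots,\mu_h$, and put

$$\Phi=\mu_1\cdots\mu_h\,\Psi.$$

If $Y$ is empty, then $\Phi$ vanishes on $T$. Otherwise, with probability at least $1/(rL)$, the number $\delta=|Y|2^{-h}$ lies in $[1/4,1/2]$. In that case pairwise independence shows that $\mu_1\cdots\mu_h$ is nonzero at exactly one point $y^*\in Y$ with probability at least $\delta(1-\delta)\ge1/8$. All clauses pass at $y^*$ with probability at least $1/2$. So, with probability at least $1/(16rL)$, the function $\Phi$ is the indicator of a single point $y^*$ on $T$.

By the preceding step, $\Phi$ is a sum of $\mathcal O(M)$ polynomials of the form $P$, each with at most

$$n=\mathcal O\bigl((M^2+L)Q\bigr)\le2^{N/r}(N+M)^{\mathcal O(1)}$$

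factors. The same holds for $y\mapsto\Phi(zy)$, where $z\in T$ is uniformly random and the product is taken coordinatewise. By (8), adding the corresponding partition sums gives $\sum_yw(y)\Phi(zy)$.

This sum is zero for an unsatisfiable formula. If $\Phi$ is the indicator of $y^*$, it equals $w(y^*/z)$, which by (9) is nonzero with probability at least $1/|\det B|$. Hence $\mathcal O(L)$ repetitions decide satisfiability. The fields, the generator $\gamma$ and all unary factors can be constructed in time $Q(N+M)^{\mathcal O(1)}$.

The same reduction applies to a single coefficient $H(m)$. Since $|T|$ is odd,

$$\sum_{y\in T}P(y)=\sum_{m\equiv0\bmod(Q-1)}H(m).$$

The right side has at most $(1+n/(Q-1))^r=(N+M)^{\mathcal O(1)}$ terms, so this identity can replace (8), with $w=1$. We obtain the following result.

**Theorem 3.** *If a family of rank $r$ admits exponent $\theta$, then CNF satisfiability can be decided in randomised time $2^{\theta N/r}(N+M)^{\mathcal O(1)}$. Under the Hypothesis, the infimum of the admitted exponents therefore lies between $r$ and $\rho$. It equals $r$ for every one-parameter family, and $K-1$ for the Potts model and the general family. It also equals $K-1$ for the problem of computing one prescribed coefficient $H(m)$.*

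*Remark 3.* Algorithms that exploit positivity, or divide freely, can gain at most a constant in the exponent. Suppose that $Z$ can be computed exactly for positive $b$-bit integer inputs with $n^\theta b^{\mathcal O(1)}$ bit operations.

Write $\mathbb F_{2^L}=\mathbb F_2[X]/(f)$ and lift every input to a polynomial of degree less than $L$ with coefficients in $\{1,2\}$. After multiplication by a power of $\alpha_1\cdots\alpha_s$, the partition sum becomes a polynomial in $\mathbb Z[X]$ of degree at most $D=\mathcal O(n^2L)$ with coefficients of $\tilde{\mathcal O}(D)$ bits. Evaluate it at $X=1,\dots,D+1$, interpolate with $\tilde{\mathcal O}(D^2)$ bit operations, and reduce modulo $2$ and $f$. Under the Hypothesis this gives $r\le\max(\theta+2,4)$.

For $H(m)$ one has $D=\mathcal O(nL)$, and hence $K-1\le\max(\theta+1,2)$. Put $m_0=n-\sum_{k\ge1}m_k$. Then $m_0!\cdots m_d!\,H(m)$ is the permanent of the matrix with $m_k$ copies of the column $(q_i(k))_i$. For $K\ge4$, permanents of positive integer matrices with at most $K$ distinct columns therefore require exponent at least $K-2$. Thus Barvinok's bound $n^{K+\mathcal O(1)}$ is optimal up to the additive constant.

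## 5 Algorithms without subtraction

Flach's recursion only adds and multiplies. We show that this costs exactly one factor of $n$. A *monotone circuit* has binary sum and product gates. Its inputs are the $q_i(k)$, the parameters and their inverses, and positive constants. Different parts of the circuit may split the vertices in different ways, so Theorem 2 does not apply. We use parse trees in the manner of Jerrum and Snir [16].

Consider a one-parameter family whose matrix $B$ is semidefinite of rank $r\ge2$. Delete labels as in Section 4, together with the gates that become zero. We may then assume that $d=r$ and $B$ is definite. Norms and orthogonality will refer to the inner product $\pm B$. We have $W(m)=\alpha^{E(m)}$, where $E(m)=\frac12m^{\mathsf T}Bm$ plus a linear term. Let $n\ge4$.

A *parse tree* is obtained by starting at the output and following one child of every sum gate and both children of every product gate. Nothing cancels, so the product of its leaves is a positive multiple of a monomial $\alpha^{E(m)}\prod_iq_i(x_i)$ of $Z$. Fix one parse tree for each labelling $x$.

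Replacing the subtree below a gate by another parse subtree of that gate again gives a parse tree. Hence all parse subtrees of a gate involve the same set of vertices, which we call its *scope*. A product gate $v$ partitions $V$ into the scopes $S_1,S_2$ of its children and the remainder $S_3$. Denote their sizes by $n_1\ge n_2$ and $n_3$. Call $v$ *central* if $n_2\ge1$ and $n/4<n_1+n_2\le3n/4$. In this case $n_1,n_3\ge n/8$.

Descend a parse tree, always entering a child of largest scope. The size of the scope drops by $n_2$ at a product gate and never drops by more than half. Its first value not exceeding $3n/4$ is thus larger than $3n/8$. If $X_v$ is the set of labellings whose fixed tree contains $v$, we obtain

$$\sum_{v\text{ central}:\ x\in X_v}n_2(v)\ge n/8\qquad\text{for every }x.\tag{10}$$

Fix a central gate $v$, and let $m^{(t)}(x)$ be the count vector of $x$ on $S_t$. For $x,x',x''\in X_v$, combine the first subtree below $v$ from $x$, the second from $x'$, and the rest of the tree from $x''$. The result is a parse tree. Comparing exponents of $\alpha$ shows that

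$$E\bigl(m^{(1)}(x)+m^{(2)}(x')+m^{(3)}(x'')\bigr)$$

is a sum of three functions, depending on $x$, $x'$ and $x''$ separately. Its mixed second differences therefore vanish.

Let $A_t$ be the affine hull of $m^{(t)}(X_v)$, with direction space $U_t$ of dimension $u_t$. The vanishing of the mixed differences says that $U_1,U_2,U_3$ are pairwise orthogonal. In particular,

$$u_1+u_2+u_3\le r.\tag{11}$$

Now draw a random labelling. Choose $\xi$ uniformly from $[\frac1{4r},\frac1{2r}]^r$. Give each vertex, independently, label $k\ge1$ with probability $\xi_k$ and label 0 otherwise. Below, $C$ and $c$ denote positive constants depending only on $B$. We have the usual multinomial estimate

$$\Pr\bigl(m^{(t)}=m\mid\xi\bigr)\le C\,n_t^{-r/2}\exp\bigl(-c\|m-n_t\xi\|^2/n_t\bigr).\tag{12}$$

Indeed, the left side is the probability of $m$ under its own empirical distribution, multiplied by $e^{-n_t\mathrm{KL}}$, and Pinsker's inequality bounds the divergence $\mathrm{KL}$ from below. If all empirical frequencies are at least $1/(8r)$, Stirling's formula gives the factor $n_t^{-r/2}$. Otherwise $\mathrm{KL}\ge c$, and half of the exponent supplies this factor.

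Let $\pi_t$ be the orthogonal projection onto $U_t$. It is an isometry on $A_t$, so the projected integer points of $A_t$ have mutual distances at least one. A packing argument gives, for all $y\in U_t$ and $h\ge1$,

$$\sum_{m\in A_t\cap\mathbb Z^r}\exp\bigl(-c\|\pi_tm-y\|^2/h\bigr)\le C\,h^{u_t/2}.\tag{13}$$

By (12) and (13), $\Pr(m^{(2)}\in A_2\mid\xi)\le Cn_2^{-(r-u_2)/2}$ for all $\xi$. The three count vectors are independent given $\xi$. Multiply this bound by (12) for $t=1$ and $t=3$, and integrate the two Gaussians over $\xi$. This gives

$$\Pr\bigl(m^{(1)}=m,\ m^{(2)}\in A_2,\ m^{(3)}=m'\bigr)\le C\,n_2^{-(r-u_2)/2}\,n^{-3r/2}\exp\Bigl(-cn\Bigl\|\frac m{n_1}-\frac{m'}{n_3}\Bigr\|^2\Bigr).$$

We sum over $m\in A_1$ and $m'\in A_3$. By orthogonality, the squared norm is at least the sum of the squared norms of its projections onto $U_1$ and $U_3$. Moreover, $\pi_1m'$ and $\pi_3m$ are constant. The sum is therefore bounded by a product of two sums of the form (13) with $h=n$. Using (11) and $n_2\le n$, we get

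$$\Pr(X_v)\le C\,n_2^{-(r-u_2)/2}\,n^{-3r/2+(u_1+u_3)/2}\le C\,n^{-r}\,n_2^{-r/2}.$$

Since $r\ge2$, every central gate satisfies $n_2(v)\Pr(X_v)\le Cn^{-r}$. Taking expectations in (10) shows that there are $\Omega(n^{r+1})$ central gates. Together with Theorem 1, this yields a tight bound.

**Theorem 4.** *For a one-parameter family with a semidefinite matrix of rank $r\ge2$, the smallest monotone circuit for $Z$ has $\Theta(n^{r+1})$ gates. In particular, the Potts model and the general family with $K\ge3$ labels require $\Theta(n^K)$ gates.*

## 6 Complete bipartite graphs

Let the graph now be complete bipartite, with parts $A,A'$ and $n$ vertices in total. We keep the symmetric factor (1) and use primes for quantities belonging to $A'$. In place of (4) we have

$$Z=\sum_{m,m'}H(m)H'(m')\langle m,m'\rangle=\sum_mH(m)\,P'(\chi(m)),\qquad \chi_k(m)=\langle m,e_k\rangle.\tag{14}$$

With the decomposition of Section 2,

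$$\langle m,m'\rangle=\langle a+b,a'+b'\rangle\,\langle a',c\rangle\,\langle a,c'\rangle.$$

Put $G_{a'}(z)=\prod_{i\in A}\sum_kq_i(k)\langle a',c_k\rangle z^{a_k+b_k}$, and define $G'_a$ in the same way on $A'$. Then

$$Z=\sum_{a,a'}\sum_{b,b'}\bigl([z^{a+b}]G_{a'}\bigr)\bigl([z^{a'+b'}]G'_a\bigr)\langle a+b,a'+b'\rangle.$$

All these polynomials can be expanded with $\tilde{\mathcal O}(n^\rho)$ operations. Substituting $\langle u,u'\rangle=W(u+u')/(W(u)W(u'))$, as in Bluestein's algorithm [17], reduces each inner sum to one convolution in $\tau$ variables. The total cost is again $\tilde{\mathcal O}(n^{2\sigma+\tau})$.

If $|A|=|A'|$ and $S$ is balanced, we may name the parts so that $S\cap A$ and $A'\setminus S$ both have at least $n/6$ vertices. Giving all other vertices label 0 leaves a matrix of the form (7). The argument of Section 3, with $D$ halved, gives $\operatorname{tab}(S)=\Omega(n^{\rho(g)})$.

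For arbitrary algorithms we recover a prescribed coefficient $H(m^*)$ from $Z$. Suppose that parameters in characteristic two and odd numbers $Q_k=\mathcal O(|A|)$ have been chosen such that

- $\chi_k(m)^{Q_k}=1$ for all $m$ and $k$;
- $\chi(m)\ne(1,\dots,1)$ for every nonzero integer vector $m\in[-|A|,|A|]^d$.

In a field containing the $Q_k$-th roots of unity, the polynomial

$$P'(y)=\prod_{k=1}^d\ \sum_{e=0}^{Q_k-1}\bigl(y_k/\chi_k(m^*)\bigr)^e$$

is a product of $\mathcal O(|A|)$ linear factors. For count vectors $m$ on $A$, its value at $\chi(m)$ is 1 if $m=m^*$ and 0 otherwise. Hence $Z=H(m^*)$ by (14). Under the Hypothesis, Theorem 3 then excludes every exponent below $d$, provided that the field extension has polylogarithmic degree. We give two such choices.

For any family, restrict the labels as in Section 4, so that $d=r$ and $\det B\ne0$. Take $\alpha_j=\gamma^{t_j}$, where the order of $\gamma$ is the least number $2^h-1$ exceeding $|A|\,|\det B|$. Let every $Q_k$ equal this order. If $Bm\equiv0$ modulo $2^h-1$, then $(\det B)m\equiv0$, so $m=0$ in the required range.

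For the family (6) we can keep all labels. Give $\alpha_1,\alpha_2,\alpha_3$ the pairwise coprime orders

$$o_1=2^{2h-1}-1,\qquad o_2=2^{2h}-1,\qquad o_3=2^{2h+1}-1,$$

where $h$ is least with $o_1>\sqrt{|A|}$. Each row and each column of (6) has exactly two nonzero entries, $\pm t_j$ and $\pm t_{j'}$ with $j\ne j'$. For column $k$ take $Q_k=o_jo_{j'}$. If $\chi(m)=(1,\dots,1)$, coprimality gives $o_j\mid m_l$ whenever $t_j$ occurs in row $l$. Each $m_l$ is then divisible by a product of two orders, which exceeds $|A|$. So both conditions hold with $d=6$.

**Theorem 5.** *On complete bipartite graphs with $n$ vertices, the partition sum and all unary marginals can be computed with $\tilde{\mathcal O}(n^\rho)$ operations. For parts of equal size and fixed positive $g$, every balanced set needs a table with $\Omega(n^{\rho(g)})$ entries. Under the Hypothesis, no exponent below $r$ is admitted. For the family (6), which has $r=4$, no exponent below $\rho=6$ is admitted.*

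## 7 Conclusion

The table size needed for exact inference on complete graphs is determined by the noncommutative rank of the pairwise factor. For the Potts model with at least three labels, Flach's recursion is optimal among algorithms without subtraction. Subtraction saves one factor of $n$ and, under the Hypothesis, no further power of $n$.

For arbitrary algorithms we have determined the exponent whenever $r=\rho$, and within a factor of two otherwise. The family (6) shows that it can exceed $r$ on bipartite graphs. We do not know whether it always equals $\rho$. Theorems 3 and 4 treat the coupling parameters as inputs, and we leave their analogues for a single fixed pairwise factor open.
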